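\documentclass[12pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Gauges and maxima in smooth convex interpolation:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short elementary proof is given of the interpolation theorem of Bolte and
Pauwels: strictly nested planar convex bodies with positively curved $C^k$
boundaries are sublevel sets of one $C^k$ convex function, whose Hessian is
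positive definite away from its minimizers. Level sets are added one at a time
by taking a smooth maximum with a squared gauge. Sequences that are infinite in
both directions are handled by summing a series. The same argument works in
every dimension and for $k=\infty$. It uses curvature only for the definiteness
of the Hessian, so it also answers positively the question, raised by Bolte and
Pauwels, of interpolating bodies whose curvature may vanish.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Question and method}

The behavior of many optimization methods can be read from the sublevel sets of
the objective. To defeat such a method, it is natural to draw a sequence of
nested convex sets on which it misbehaves, and to look for the objective
afterwards. Is there always a convex function with these sublevel sets? Can it
be as smooth as their boundaries? Can its Hessian be positive definite?

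Convex functions with prescribed sublevel sets were studied by de Finetti
\cite{deFinetti}, Fenchel \cite{Fenchel} and Kannai \cite{Kannai}. Torralba
\cite{Torralba} built continuous interpolants of nested sequences, and Bolte,
Daniilidis, Ley and Mazet \cite{BDLM} built a $C^2$ interpolant that violates
the Kurdyka-\L ojasiewicz inequality. Bolte and Pauwels \cite[Theorem~2]{BP}
answered all three questions positively for positively curved bodies in the
plane and any finite order of smoothness $k\geq2$. Many counterexamples rest on
their theorem \cite{BP,BCP}; see also \cite{DHL} for an explicit construction
in a related problem. They left open the case of vanishing curvature, and
suggested that interpolation might fail there \cite[Section~1.1]{BP}.

We give a short proof of their theorem, which covers that case as well. Here is
the statement for sequences indexed by $\Z$; the complete one is
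Theorem~\ref{th:main}.

\begin{theorem*}[Smooth convex interpolation]
Let $2\leq k\leq\infty$. Convex bodies $T_i\subset\R^p$, $i\in\Z$, that have
$C^k$ boundaries and satisfy $T_i\subset\inte T_{i+1}$ are sublevel sets of a
$C^k$ convex function $f$ on $\bigcup_i T_i$, with $\argmin f=\bigcap_i T_i$.
When the boundaries are positively curved, one can have
$\nabla^2f$ positive definite at every point that is not a minimizer.
\end{theorem*}

The proof in \cite{BP}, the only earlier one we know of, takes about a dozen
pages and an appendix. It parametrizes the boundaries by their normals and
fills each ring $T_{i+1}\setminus\inte T_i$ with Minkowski combinations whose
coefficients are Bernstein polynomials. It then inverts these parametrizations,
matches their derivatives across the rings, and obtains convexity from the
de Finetti-Fenchel-Crouzeix criterion. Smoothness at the minimizers requires a
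further induction based on Fa\`a di Bruno's formula. None of these steps is
needed below, because we operate on convex functions directly and never describe
the intermediate level sets.

\subsection{A digest of the proof}

The argument has three steps. Each adapts a known device.

\begin{itemize}
\item[(a)] \textbf{One body.} Take the smooth maximum of a convex function and
a steep affine function of the squared gauge of $T$. The result is constant on
$\bd T$, and nothing has changed on a given compact subset of $\inte T$. When
$T$ is a ball, this is the gluing by which Azagra, Cappello and Haj\l asz extend
convex functions \cite[Proposition~6.2]{ACH}.

\item[(b)] \textbf{Sequences indexed by $\N$.} Repeat (a) for $T_0,T_1,\dots$
On each body the functions eventually stop changing. Azagra iterates smooth
maxima along an exhaustion in this way to approximate convex functions
\cite[Section~2]{Azagra}.

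\item[(c)] \textbf{Sequences indexed by $\Z$.} Interpolate each tail
$(T_i)_{i\geq j}$ by (b), and truncate the interpolant so that it vanishes on
$T_j$. The truncated functions are constant on \emph{all} the boundaries, and so
is any weighted sum of them. Small weights make the sum smooth. Azagra and
Ferrera use such a series to prescribe the minimizers of a smooth convex
function \cite{AF}.
\end{itemize}

No result of these papers is assumed. Our subject is the interpolation theorem
itself: the Legendre variant and the polygonal approximations in \cite{BP} are
separate statements, which we do not revisit.

\section{Preliminaries}

Fix $p\geq2$ and $k\in\{2,3,\dots,\infty\}$. We write $\inte$ and $\bd$ for
interior and boundary, $[f\leq\lambda]$ for a sublevel set, and $A\succ0$
(resp.\ $A\succeq0$) when the symmetric matrix $A$ is positive definite (resp.\
semidefinite).

A \emph{smooth body} is a compact convex set $T\subset\R^p$ with $0\in\inte T$
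and $C^k$ boundary. Thus near each $y\in\bd T$ one has $T=[\rho\leq0]$ for some
$C^k$ function $\rho$ with $\nabla\rho(y)\neq0$. The body is \emph{positively
curved} if, for each such $y$, the form $\nabla^2\rho(y)$ is positive definite
on the tangent space $\nabla\rho(y)^\perp$. This does not depend on the choice
of $\rho$: divided by $\|\nabla\rho(y)\|$, the restricted form is the second
fundamental form of $\bd T$, that is, the usual curvature when $p=2$.

\subsection{Gauges}

The \emph{gauge} of a smooth body $T$ is $g(x)=\inf\{t>0:x\in tT\}$. It is
convex, continuous, positively homogeneous and positive off the origin, with
$\inte T=[g<1]$ and $\bd T=[g=1]$. The next lemma is standard.

\begin{lemma}[Squared gauge]\label{lem:gauge}
The convex function $q=g^2$ is $C^k$ on $\R^p\setminus\{0\}$. If $T$ is
positively curved, then $\nabla^2q\succ0$ on $\R^p\setminus\{0\}$.
\end{lemma}

\begin{proof}
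Let $y\in\bd T$, with $\rho$ as above. The tangent hyperplane at $y$ supports
$T$, so it misses the interior point $0$, which means that
$\langle\nabla\rho(y),y\rangle\neq0$. The implicit function theorem therefore
applies to the equation $\rho(x/t)=0$ at $(x,t)=(y,1)$, and its continuous
solution $t=g(x)$ is $C^k$ near $y$.

Homogeneity gives $\langle\nabla g(y),y\rangle=1$, so we may now take
$\rho=g-1$. For $\xi\neq0$,
\[
\tfrac12\langle\nabla^2q(y)\xi,\xi\rangle
=\langle\nabla g(y),\xi\rangle^2+\langle\nabla^2g(y)\xi,\xi\rangle .
\]
Both terms are nonnegative. If the first is zero then $\xi$ is tangent, and the
second is positive when $T$ is positively curved. Homogeneity carries both
conclusions from $\bd T$ to $\R^p\setminus\{0\}$.
\end{proof}

\subsection{Smooth maxima}

Let $\theta$ be the convolution of $t\mapsto\max(t,0)$ with an even $C^\infty$
probability density supported in $[-1,1]$. It is a $C^\infty$ function with
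$\theta\geq0$, $0\leq\theta'\leq1$, $\theta''\geq0$, and
\[
\theta(t)=0\ \text{ for }t\leq-1,\qquad \theta(t)=t\ \text{ for }t\geq1 .
\]
The \emph{smooth maximum} of two functions $u$ and $w$ is $v=u+\theta(w-u)$. On
an open set where $u$ and $w$ are $C^k$, so is $v$, and
\begin{equation}\label{eq:hess}
\nabla^2v=(1-\theta')\,\nabla^2u+\theta'\,\nabla^2w
+\theta''\,(\nabla w-\nabla u)(\nabla w-\nabla u)^T,
\end{equation}
with $\theta'$ and $\theta''$ evaluated at $w-u$.

\section{Smooth convex interpolation}

\subsection{Adding one level set}

\begin{lemma}[Gluing]\label{lem:glue}
Let $T$ be a smooth body, $K$ a compact set with $0\in K\subset\inte T$, and
$u\colon\R^p\to\R$ a $C^k$ convex function. There is a $C^k$ convex function
$v\geq u$ on $\R^p$ that equals $u$ on $K$ and is constant on $\bd T$. If $T$ is
positively curved and $\nabla^2u\succ0$ everywhere, then $\nabla^2v\succ0$
everywhere.
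\end{lemma}

\begin{proof}
Let $q$ be the squared gauge of $T$, and pick $b\geq1+\max_Tu$. Since
$\max_Kq<1$, for $a>0$ large enough the convex function
\[
w=b+a(q-1)
\]
satisfies $w<u-1$ on $K$. Set $v=u+\theta(w-u)\geq u$. On $\bd T$ we have
$w=b\geq u+1$, hence $v=b$. On the open set $[w<u-1]$, which contains $K$ and
thus the origin, we have $v=u$. Off the origin, Lemma~\ref{lem:gauge} and
\eqref{eq:hess} show that $v$ is $C^k$ and that $\nabla^2v$ dominates a convex
combination of $\nabla^2u$ and $a\nabla^2q$. These two matrices are positive
semidefinite, and both are definite under the additional hypotheses.
\end{proof}

\subsection{Interpolation of nested sequences}

\begin{assumption}\label{ass:nested}
The index set $I$ is $\N$ or $\Z$, and $(T_i)_{i\in I}$ are smooth bodies in
$\R^p$ with $T_i\subset\inte T_{i+1}$ for every $i\in I$.
\end{assumption}

The union $\T=\bigcup_{i\in I}T_i=\bigcup_{i\in I}\inte T_i$ is then open and
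convex. As in \cite{BP}, the condition $0\in\inte T_i$ is only a choice of
origin: any point of $\inte T_0$ will do if $I=\N$, and any point of the
nonempty set $\bigcap_iT_i$ if $I=\Z$. Theorem~2 of \cite{BP} is the following
result for $p=2$, finite $k$ and positively curved bodies.

\begin{theorem}[Smooth convex interpolation]\label{th:main}
Under Assumption~\ref{ass:nested}, there is a $C^k$ convex function
$f\colon\T\to\R$ with the following properties.
\begin{itemize}
\item[(i)] For each $i\in I$ there is $\lambda_i\in\R$ with
$T_i=[f\leq\lambda_i]$.
\item[(ii)] The set $\argmin f$ is $\{0\}$ if $I=\N$, and $\bigcap_{i}T_i$ if
$I=\Z$.
\item[(iii)] If all the $T_i$ are positively curved, then $\nabla^2f\succ0$ on
all of $\T$ when $I=\N$, and on $\T\setminus\argmin f$ when $I=\Z$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Reduction.} It suffices to find a $C^k$ convex function $f\geq0$ that
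vanishes exactly on the set named in (ii), satisfies (iii), and is constant on
each $\bd T_i$. Indeed, the zero set lies in $\inte T_i$, so the value
$\lambda_i$ of $f$ on $\bd T_i$ is positive. For $y\in\bd T_i$, convexity and
$f(0)=0$ give $f(ty)\leq t\lambda_i$ for $0\leq t\leq1$, and
$f(ty)\geq t\lambda_i>\lambda_i$ for $t>1$ with $ty\in\T$. This is (i).

\smallskip\noindent
\emph{The case $I=\N$.} Start from $T_{-1}=\{0\}$ and $u_{-1}(x)=\|x\|^2$. For
$i\geq0$, let $u_i$ be the function given by Lemma~\ref{lem:glue} for $T=T_i$,
$K=T_{i-1}$ and $u=u_{i-1}$. Since $u_j=u_i$ on $T_i$ for all $j\geq i$, we can
define $f$ on $\T$ by
\[
f=u_i\quad\text{on }T_i .
\]
The open sets $\inte T_i$ cover $\T$, so $f$ is $C^k$ with $\nabla^2f\succeq0$,
and with $\nabla^2f\succ0$ if the bodies are positively curved. Moreover $f$ is
constant on each $\bd T_i$, $f(0)=0$ and $f(x)\geq\|x\|^2$. This settles the
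first case.

\smallskip\noindent
\emph{The case $I=\Z$.} For $n\in\N$, apply the first case to
$(T_i)_{i\geq-n-1}$, whose union is still $\T$. After an increasing affine
change of its values, the interpolant $f_n$ satisfies $T_{-n-1}=[f_n\leq-1]$ and
$T_{-n}=[f_n\leq1]$. As $\theta$ is convex and nondecreasing,
$h_n=\theta\circ f_n$ is a nonnegative $C^k$ convex function on $\T$, and
\begin{equation}\label{eq:trunc}
h_n=0\ \text{ on }T_{-n-1},\qquad
h_n=f_n>1\ \text{ on the open set }\T\setminus T_{-n}.
\end{equation}
It is constant on $\bd T_i$ for \emph{every} $i\in\Z$: for $i\geq-n-1$ because
$f_n$ is, and for smaller $i$ because it vanishes there.

Choose $c_n>0$ so small that $c_nh_n$ and its partial derivatives of order at
most $\min(k,n)$ are bounded in absolute value by $2^{-n}$ on the compact set
$T_n$, and put
\[
f=\sum_{n\geq0}c_nh_n .
\]
This series and each of its termwise derivatives of order at most $k$ converge
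uniformly on every $T_i$. Hence $f$ is $C^k$ on $\T$. It is convex, constant on
each $\bd T_i$, and zero on $\bigcap_iT_i$, because every term is. Any other
point $x\in\T$ lies outside some $T_{-n}$, and \eqref{eq:trunc} gives
\[
f(x)\geq c_n>0,\qquad \nabla^2f(x)\succeq c_n\nabla^2f_n(x).
\]
By the first case, the last matrix is positive definite if the bodies are
positively curved.
\end{proof}

\begin{remark}[Homothetic rings]
The counterexample on secants of gradient curves in \cite{BP} uses one more
property: if $T_{i+1}=\alpha T_i$, then on the ring
$T_{i+1}\setminus\inte T_i$ the interpolant depends only on the gauge of $T_i$.
Our construction provides it. For $I=\N$, take
$b\geq1+\max_{T_{i+1}}u_{i-1}$ at each step $i$, and call $w_i$ the resulting
function $w$. On the ring we then have $u_i=w_i$, so that
$f=w_i+\theta(w_{i+1}-w_i)$, and the gauges of $T_i$ and $T_{i+1}$ are
proportional. For $I=\Z$, the property passes to each $h_n$ and to their sum.
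\end{remark}

\begin{remark}[Sharpness of (iii)]
(a) Positive curvature is necessary for the conclusion of (iii), as one sees by
taking $\rho=f-\lambda_i$ along $\bd T_i$.

(b) For $I=\Z$, definiteness cannot be required at a minimizer, even a unique
one. Let $T_i\subset\R^2$ be the filled ellipse centered at $0$ with semi-axes
$2^i$ and $4^i$ along the coordinate axes. Any $C^2$ convex interpolant is
minimal at $0$ and satisfies $f(t,0)=f(0,t^2)=f(0)+O(t^4)$ as $t=2^i\to0$, so
$\partial_1^2f(0)=0$. The assertions about a unique minimizer in the abstract
and in Corollary~1(iv) of the arXiv version of \cite{BP} should therefore be
read for $I=\N$, as they are stated in Theorem~2 there.
\end{remark}

\end{document}
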